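\documentclass[a4paper,11pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An elementary proof of a diagonal stability criterion for discrete-time positive switched systems with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete-time switched systems with nonnegative matrices, sector-type nonlinearities and a constant delay $l$ are considered. Aleksandrov and Mason proved that a common diagonal Lyapunov--Krasovskii functional exists whenever certain weighted row and column sums of the matrices are bounded by positive numbers $\lambda$ and $\mu$ with $\lambda\mu<1$. A short proof of this theorem is given, whose only tool is the Cauchy--Schwarz inequality. The functional is written in closed form and is shown to contract at each step by the factor $(\lambda\mu)^{1/(l+1)}$. No smaller factor depending only on $\lambda\mu$ and $l$ is possible. The same argument proves their companion criteria for several delays and for switched functionals.
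\end{abstract}

\section{Introduction}

A stable positive linear time-invariant system always has a quadratic Lyapunov function that is a weighted sum of squares of the state variables. Such diagonal functions tolerate nonlinearities that act on each variable separately, which makes them useful for digital filters and neural networks \cite{Kaz}. In the presence of switching and delay, the corresponding object is a diagonal Lyapunov--Krasovskii (L--K) functional shared by all the subsystems.

For discrete-time positive systems with sector-type nonlinearities, Aleksandrov and Mason \cite{AM14} constructed such a functional when certain weighted row sums and column sums of the system matrices are all less than one. The main theorem of their later paper \cite{AM18} asks only that these sums have bounds $\lambda$ and $\mu$ with $\lambda\mu<1$. It extends a result of Pastravanu and Matcovschi \cite{Past} on linear systems without delay, and it is the theorem that we reprove here.

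The proof in \cite{AM18} is spectral. It bounds the difference of the functional using a symmetric block matrix, shows by Perron--Frobenius theory that this matrix is negative definite, and finishes with a perturbation argument. The same block-matrix method appears in the recent work \cite{Mason26} on systems over cones. Briat \cite{Briat} gave another simple route to diagonal functionals, for continuous-time linear systems without switching. For the theorem considered here, we know of no earlier proof simpler than that of \cite{AM18}.

Our starting point is that the row condition makes the \emph{squares} of the state variables obey a \emph{linear} inequality. A diagonal quadratic functional is linear in these squares, so it is enough to compare coefficients, and this is what the column condition does.

The ingredients have precedents. We apply the Cauchy--Schwarz inequality exactly as in the classical Schur test \cite{Schur,HS}. Our leading matrix $P$ is the usual one for positive systems and is the one used in \cite{AM18}. Componentwise maxima over the subsystems are used in \cite{AM18} and, for linear functionals, in \cite[Theorem 5.1]{AM13}. Exponential weights on past states are a standard way to obtain decay rates; see, for instance, \cite{MK}. What we add is the reduction of the theorem to a comparison of coefficients, together with a formula for the weights that makes the comparison immediate.

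\subsection{Contributions}

\begin{itemize}
\item[(i)] We prove \cite[Theorem 4.1]{AM18} under its original hypotheses. The proof needs no eigenvalues, no block matrices and no small parameters.
\item[(ii)] Under these hypotheses we obtain an explicit functional that contracts by the factor $(\lambda\mu)^{1/(l+1)}$, where $l$ is the delay. This is the best factor that depends only on $\lambda\mu$ and $l$.
\item[(iii)] The same computation proves the results of \cite{AM18} on several delays, switched functionals, filters and neural networks, under the linear inequalities assumed there. For neural networks with bounded input, the nonlinearities need not tend to infinity.
\end{itemize}

\section{Notation and background}

Inequalities, maxima and minima of vectors are understood componentwise, and $v\gg w$ means that $v_i>w_i$ for every $i$. A matrix is called nonnegative when it has no negative entry. We write $A^T$ for the transpose of $A$ and $\|\cdot\|$ for the Euclidean norm.

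Once a vector $\theta\gg0$ in $\mathbb{R}^n$ has been fixed, we put
\[
[x]=\left(x_1^2/\theta_1,\ldots,x_n^2/\theta_n\right)^T,\qquad
D(c)=\diag\left(c_1/\theta_1,\ldots,c_n/\theta_n\right)
\]
for $x,c\in\mathbb{R}^n$. Thus $[x]\ge0$ and $x^TD(c)x=c^T[x]$, and $D(c)$ is positive definite exactly when $c\gg0$.

The one fact we need is the Cauchy--Schwarz inequality for the sequences $\sqrt{c_jt_j}$ and $y_j\sqrt{c_j/t_j}$: if $c_j\ge0$, $t_j>0$ and $y_j\in\mathbb{R}$, then
\begin{equation}\label{eq:CS}
\Big(\sum_j c_jy_j\Big)^2\le\Big(\sum_j c_jt_j\Big)\Big(\sum_j c_j\,y_j^2/t_j\Big).
\end{equation}

\section{Statement of the problem}

We study the system
\begin{equation}\label{eq:sys}
x(k+1)=A_{\sigma(k)}f(x(k))+B_{\sigma(k)}f(x(k-l)),
\end{equation}
where $x(k)\in\mathbb{R}^n$, the delay $l\ge1$ is an integer, and $\sigma$ is an arbitrary switching signal with values in $\{1,\ldots,N\}$. All the matrices $A_s$, $B_s$ are nonnegative. The nonlinearity has the form $f(x)=(f_1(x_1),\ldots,f_n(x_n))^T$ with
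\begin{equation}\label{eq:f}
tf_i(t)>0\quad(t\ne0),\qquad |f_i(t)|\le|t|\quad(t\in\mathbb{R}).
\end{equation}
In particular, $[f(x)]\le[x]$. Continuity of $f$ is also assumed in \cite{AM18}, but we do not use it. The components of $x(k)$ may have either sign.

Let $x^{(k)}$ be the vector obtained by stacking $x(k),\ldots,x(k-l)$. Following \cite{AM18}, we call \eqref{eq:sys} \emph{diagonally stable} if there are positive definite diagonal matrices $P,Q_1,\ldots,Q_l$ such that
\begin{equation}\label{eq:V}
V(x^{(k)})=x^T(k)Px(k)+\sum_{m=1}^l f^T(x(k-m))\,Q_m\,f(x(k-m))
\end{equation}
satisfies $V(x^{(k+1)})<V(x^{(k)})$ whenever $x^{(k)}\ne0$, whichever subsystem is active.

\begin{theorem}[{Aleksandrov and Mason \cite[Theorem 4.1]{AM18}}]\label{thm:AM}
Suppose that numbers $\lambda,\mu>0$ and vectors $d,\theta\gg0$ satisfy
\begin{align}
(A_s+B_r)^Td&\le\mu d,\qquad s,r=1,\ldots,N,\label{eq:col}\\
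(A_s+B_s)\theta&\le\lambda\theta,\qquad s=1,\ldots,N,\label{eq:row}\\
\lambda\mu&<1.\label{eq:prod}
\end{align}
Then \eqref{eq:sys} is diagonally stable.
\end{theorem}

Our aim is to prove this by writing the functional down and checking it directly. From now on,
\[
\gamma=(\lambda\mu)^{1/(l+1)},
\]
so that $0<\gamma<1$ under \eqref{eq:prod}.

\section{An explicit common diagonal L--K functional}

The following statement contains Theorem \ref{thm:AM}.

\begin{theorem}\label{thm:main}
Under the hypotheses of Theorem \ref{thm:AM}, set
\[
a=\max_s A_s^Td,\qquad q_m=\gamma^m d-\lambda a\quad(m=1,\ldots,l+1).
\]
Then $P=D(d)$ and $Q_m=D(q_m)$, $m=1,\ldots,l$, are positive definite, and along every solution of \eqref{eq:sys} the functional \eqref{eq:V} satisfies
\begin{equation}\label{eq:contr}
V(x^{(k+1)})\le\gamma\,V(x^{(k)}).
\end{equation}
In particular, \eqref{eq:sys} is diagonally stable.
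\end{theorem}

\begin{proof}
Taking the maximum over $s$ in \eqref{eq:col} gives $B_r^Td\le\mu d-a$ for every $r$. Since $q_{l+1}=\lambda(\mu d-a)$, $a\ge0$ and $\gamma<1$, we have, for all $s$ and $1\le m\le l$,
\begin{equation}\label{eq:coef}
\lambda A_s^Td\le\gamma d-q_1,\qquad
\lambda B_s^Td\le q_{l+1},\qquad
q_{m+1}\le\gamma q_m.
\end{equation}
Also $q_m\gg q_{l+1}\ge0$, so each $Q_m$ is positive definite, as is $P$.

Let $s=\sigma(k)$ and $z_m=[f(x(k-m))]\ge0$. The $i$th row of \eqref{eq:sys} is a sum of $2n$ terms with nonnegative coefficients. Applying \eqref{eq:CS} to it with $t=(\theta,\theta)$ gives
\[
x_i(k+1)^2\le\big((A_s+B_s)\theta\big)_i\,\big(A_sz_0+B_sz_l\big)_i.
\]
By \eqref{eq:row}, the first factor is at most $\lambda\theta_i$. Hence
\begin{equation}\label{eq:lin}
[x(k+1)]\le\lambda\,(A_sz_0+B_sz_l).
\end{equation}
Now \eqref{eq:lin}, \eqref{eq:coef} and $z_0\le[x(k)]$ yield
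\begin{align*}
V(x^{(k+1)})&=d^T[x(k+1)]+\sum_{m=0}^{l-1}q_{m+1}^Tz_m\\
&\le(\gamma d-q_1)^Tz_0+q_{l+1}^Tz_l+\sum_{m=0}^{l-1}q_{m+1}^Tz_m\\
&=\gamma d^Tz_0+\sum_{m=1}^{l}q_{m+1}^Tz_m\ \le\ \gamma V(x^{(k)}).
\end{align*}
By \eqref{eq:f}, $V(x^{(k)})>0$ when $x^{(k)}\ne0$, so the decrease is strict.
\end{proof}

\begin{remark}
For comparison, the proof in \cite{AM18} takes $Q_m=Q+(l-m+1)\varepsilon I$, where the diagonal matrix $Q$ depends on a second parameter $\delta$, and studies
\[
C_s=\begin{pmatrix}A_s^TPA_s-P+Q&A_s^TPB_s\\ B_s^TPA_s&B_s^TPB_s-Q\end{pmatrix}.
\]
For small $\delta$, this matrix sends a positive vector to a negative one. It is then Hurwitz by the stability criterion for Metzler matrices, and negative definite by symmetry. Finally, $\varepsilon$ is taken small enough to give
\[
V(x^{(k+1)})-V(x^{(k)})\le-\beta\sum_{m=0}^l\|f(x(k-m))\|^2
\]
for some $\beta>0$.

Nothing is lost by omitting these steps. The last estimate follows from \eqref{eq:contr} and \eqref{eq:f}, with $\beta$ equal to $1-\gamma$ times the least diagonal entry of $P,Q_1,\ldots,Q_l$. Moreover, Theorem \ref{thm:main} with $l=1$ and $f(x)=x$ gives diagonal matrices $P$ and $Q=Q_1$ for which every $C_s$ is negative definite.
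\end{remark}

\begin{remark}
No smaller function of $\lambda\mu$ and $l$ can replace $\gamma$ in \eqref{eq:contr}. The scalar system $x(k+1)=b\,x(k-l)$, $0<b<1$, satisfies the hypotheses with $\lambda=\mu=b$. Its solutions obey $x^{(k+l+1)}=b\,x^{(k)}$, so every quadratic functional is multiplied by exactly $b^2=\gamma^{l+1}$ in $l+1$ steps.
\end{remark}

\begin{remark}
The spectral form of the criterion, \cite[Theorem 4.4]{AM18}, follows just as it does there. For a finite set $M$ of nonnegative matrices, let $\rho(M)$ be the largest spectral radius of a matrix whose $i$th row is, for each $i$, the $i$th row of some member of $M$. It is known \cite{Doan} that $\rho(M)<1$ if and only if some $v\gg0$ satisfies $v\gg Av$ for all $A\in M$. Let $M_1$ consist of the matrices $(A_s+B_r)^T$ and $M_2$ of the matrices $A_s+B_s$. If $\rho(M_1)\rho(M_2)<1$, choose $\mu>\rho(M_1)$ and $\lambda>\rho(M_2)$ with $\lambda\mu<1$. The quoted result, applied to $\mu^{-1}M_1$ and $\lambda^{-1}M_2$, supplies vectors satisfying \eqref{eq:col} and \eqref{eq:row}.
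\end{remark}

Several delays need no further idea. Consider
\begin{equation}\label{eq:multi}
x(k+1)=\sum_{m=0}^lB_{m,\sigma(k)}\,f(x(k-m)),
\end{equation}
with nonnegative matrices $B_{m,s}$ and with $f$ as before. The next result contains \cite[Theorem 4.6]{AM18}.

\begin{theorem}\label{thm:multi}
Suppose that $\lambda,\mu>0$ and $d,\theta\gg0$ satisfy $\lambda\mu<1$ and
\[
\sum_{m=0}^lB_{m,r_m}^Td\le\mu d,\qquad \sum_{m=0}^lB_{m,s}\theta\le\lambda\theta
\]
for all $s,r_0,\ldots,r_l$. Then there are positive definite diagonal matrices for which the functional \eqref{eq:V} satisfies \eqref{eq:contr} along every solution of \eqref{eq:multi}.
\end{theorem}

\begin{proof}
Put $a_j=\max_sB_{j,s}^Td$ and $q_m=\gamma^md-\lambda\sum_{0\le j<m}a_j$ for $0\le m\le l+1$. Then $q_0=d$, and the first inequality gives $q_{l+1}\ge0$. For $0\le m\le l$ we have $q_m\gg q_{l+1}$ and $\lambda a_m+q_{m+1}\le\gamma q_m$. Take $P=D(d)$ and $Q_m=D(q_m)$. With $s$ and $z_m$ as before, \eqref{eq:CS} and the second inequality give $[x(k+1)]\le\lambda\sum_mB_{m,s}z_m$. Therefore
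\[
V(x^{(k+1)})\le\sum_{m=0}^l(\lambda a_m+q_{m+1})^Tz_m\le\gamma\sum_{m=0}^lq_m^Tz_m\le\gamma V(x^{(k)}).\qedhere
\]
\end{proof}

\section{An explicit switched diagonal L--K functional}

Inequality \eqref{eq:lin} does not involve $d$, so this vector may be allowed to depend on the active subsystem. As in \cite{AM18}, let $\widetilde V(k,x^{(k)})$ denote the functional \eqref{eq:V} with $P$ replaced by $P^{(\sigma(k))}$. We obtain the following explicit form of \cite[Theorem 5.1]{AM18}.

\begin{theorem}\label{thm:sw}
Suppose that $\lambda,\mu>0$ and $d^{(1)},\ldots,d^{(N)},\theta\gg0$ satisfy \eqref{eq:row}, \eqref{eq:prod} and
\[
A_s^Td^{(r)}+B_p^Td^{(j)}\le\mu d^{(s)},\qquad s,r,p,j=1,\ldots,N.
\]
Set
\[
q_m=\min_{s,r}\big(\gamma^md^{(s)}-\lambda A_s^Td^{(r)}\big)\quad(m=1,\ldots,l+1).
\]
Then $P^{(s)}=D(d^{(s)})$ and $Q_m=D(q_m)$, $m=1,\ldots,l$, are positive definite, and along every solution of \eqref{eq:sys}
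\begin{equation}\label{eq:contrsw}
\widetilde V(k+1,x^{(k+1)})\le\gamma\,\widetilde V(k,x^{(k)}).
\end{equation}
\end{theorem}

\begin{proof}
For $m\le l$, the relations $q_{m+1}\le\gamma q_m$ and $q_m\gg q_{l+1}$ hold for each of the finitely many terms under the minimum, and hence for the minimum itself. The definition of $q_1$ and the hypothesis give
\[
\lambda A_s^Td^{(r)}\le\gamma d^{(s)}-q_1,\qquad 0\le\lambda B_s^Td^{(r)}\le q_{l+1}
\]
for all $s,r$. In particular, the $Q_m$ are positive definite. With $s=\sigma(k)$ and $r=\sigma(k+1)$, inequality \eqref{eq:lin} yields
\begin{align*}
\widetilde V(k+1,x^{(k+1)})&=(d^{(r)})^T[x(k+1)]+\sum_{m=0}^{l-1}q_{m+1}^Tz_m\\
&\le\gamma(d^{(s)})^Tz_0+\sum_{m=1}^lq_{m+1}^Tz_m\le\gamma\widetilde V(k,x^{(k)}).\qedhere
\end{align*}
\end{proof}

For a unit delay, the matrix $Q_1$ can switch as well, which gives \cite[Proposition 5.2]{AM18}.

\begin{proposition}
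Let $l=1$, and suppose that $\lambda,\mu>0$ and $d^{(1)},\ldots,d^{(N)},\theta\gg0$ satisfy \eqref{eq:row}, \eqref{eq:prod} and
\[
A_s^Td^{(r)}+B_r^Td^{(j)}\le\mu d^{(s)},\qquad s,r,j=1,\ldots,N.
\]
Then there are positive definite diagonal matrices $P^{(s)}$, $Q^{(s)}$ such that
\[
\widetilde V(k,x^{(k)})=x^T(k)P^{(\sigma(k))}x(k)+f^T(x(k-1))Q^{(\sigma(k))}f(x(k-1))
\]
satisfies \eqref{eq:contrsw} along every solution of \eqref{eq:sys}.
\end{proposition}

\begin{proof}
Put $q_m^{(r)}=\min_s\big(\gamma^md^{(s)}-\lambda A_s^Td^{(r)}\big)$ for $m=1,2$. As above, $q_1^{(r)}\gg q_2^{(r)}$ and $0\le\lambda B_r^Td^{(j)}\le q_2^{(r)}\le\gamma q_1^{(r)}$ for all $r,j$. Take $P^{(s)}=D(d^{(s)})$ and $Q^{(s)}=D(q_1^{(s)})$. With $s=\sigma(k)$ and $r=\sigma(k+1)$, inequality \eqref{eq:lin} yields
\begin{align*}
\widetilde V(k+1,x^{(k+1)})&\le\big(\lambda A_s^Td^{(r)}+q_1^{(r)}\big)^Tz_0+\big(\lambda B_s^Td^{(r)}\big)^Tz_1\\
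&\le\gamma(d^{(s)})^Tz_0+\gamma(q_1^{(s)})^Tz_1\le\gamma\widetilde V(k,x^{(k)}).\qedhere
\end{align*}
\end{proof}

\section{Two applications}

We turn to the two models treated in \cite[Section 6]{AM18}. In both, the matrices are nonnegative and $f$ is as in Section 3.

\subsection{Digital filters}

In a filter, the nonlinearity acts after the linear part:
\begin{equation}\label{eq:filter}
x(k+1)=f\big(A_{\sigma(k)}x(k)+B_{\sigma(k)}x(k-l)\big).
\end{equation}

\begin{theorem}
Assume the hypotheses of Theorem \ref{thm:main} or of Theorem \ref{thm:sw}, and replace each $f(x(k-m))$ by $x(k-m)$ in the functional constructed there. The resulting functional satisfies \eqref{eq:contr} or \eqref{eq:contrsw}, respectively, along every solution of \eqref{eq:filter}.
\end{theorem}

\begin{proof}
Let $s=\sigma(k)$ and redefine $z_m=[x(k-m)]$. By \eqref{eq:f}, \eqref{eq:CS} and \eqref{eq:row},
\[
[x(k+1)]\le[A_sx(k)+B_sx(k-l)]\le\lambda(A_sz_0+B_sz_l).
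\]
This is \eqref{eq:lin}, the only property of the dynamics used in either proof.
\end{proof}

\subsection{Neural networks}

Now let an input with $\|u(k)\|\le U$ be added to \eqref{eq:sys}:
\begin{equation}\label{eq:net}
x(k+1)=A_{\sigma(k)}f(x(k))+B_{\sigma(k)}f(x(k-l))+u(k).
\end{equation}
Theorems 6.4 and 6.5 of \cite{AM18} establish uniform ultimate boundedness under the extra assumption that $f_i(t)\to\pm\infty$ as $t\to\pm\infty$. Because our functionals contract, we get an explicit bound without it.

\begin{theorem}
Assume the hypotheses of Theorem \ref{thm:main} or of Theorem \ref{thm:sw}. Let $p_-$ and $p_+$ be the least and greatest diagonal entries of $P$ or of $P^{(1)},\ldots,P^{(N)}$, respectively. Then, for every switching signal and all $k\ge k_0$, the solutions of \eqref{eq:net} satisfy
\[
\|x(k)\|\le\sqrt{\frac{p_+}{p_-}}\left(\gamma^{(k-k_0)/2}\,\|x^{(k_0)}\|+\frac{U}{1-\sqrt\gamma}\right).
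\]
\end{theorem}

\begin{proof}
Let $W_k$ be the value of the functional at time $k$. Then $\sqrt{W_{k+1}}$ is a weighted Euclidean norm of the vector with blocks $x(k+1),f(x(k)),\ldots,f(x(k-l+1))$, and $u(k)$ enters only the first block. The triangle inequality and the estimate for zero input give
\[
\sqrt{W_{k+1}}\le\sqrt{\gamma W_k}+\sqrt{p_+}\,U.
\]
No entry of any $Q_m$ exceeds $p_+$, so $p_-\|x(k)\|^2\le W_k\le p_+\|x^{(k)}\|^2$. The claim follows by iterating the displayed inequality.
\end{proof}

\section{Numerical example}

We take the example of \cite[Section 7]{AM18}, with its parameter equal to $2$:
\[
A_1=\frac14\begin{pmatrix}0&0\\1&1\end{pmatrix},\quad
B_1=\frac14\begin{pmatrix}2&1\\2&0\end{pmatrix},\quad
A_2=\frac14\begin{pmatrix}0&1\\0&2\end{pmatrix},\quad
B_2=\frac14\begin{pmatrix}1&1\\0&0\end{pmatrix}.
\]
For $\theta=(4,5)^T$ and $d=(6,5)^T$ we find $a=\frac14(5,16)^T$ and
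\[
\max_s(A_s+B_s)\theta=\tfrac14(14,17)^T\le\tfrac78\theta,\qquad
a+\max_rB_r^Td=\tfrac14(27,22)^T\le\tfrac98d.
\]
Thus $\lambda=7/8$ and $\mu=9/8$ are admissible, with $\lambda\mu=63/64$. For every delay $l$, Theorem \ref{thm:main} gives
\[
\gamma=\left(\tfrac{63}{64}\right)^{1/(l+1)},\qquad
P=\diag\left(\tfrac32,1\right),\qquad
Q_m=\gamma^mP-\diag\left(\tfrac{35}{128},\tfrac7{10}\right).
\]

\section{Conclusion}

The criterion of Aleksandrov and Mason follows from one application of the Cauchy--Schwarz inequality and a comparison of coefficients. The row condition \eqref{eq:row} gives a linear inequality for the squared state, the column condition \eqref{eq:col} bounds its coefficients by the weights $\gamma^md-\lambda a$, and the product condition \eqref{eq:prod} makes $\gamma$ less than one. The linear inequalities are those of \cite{AM18}, and we claim only their sufficiency. The gain is an elementary proof, with an explicit functional and contraction factor.

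\end{document}
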